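# Cuts, default priors and the Neyman–Scott problem in graphical models and exponential families

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Reference priors for discrete graphical models have been derived with the help of a cut. We show that the cut also decides whether the posterior is consistent. Consider many strata of size $n$, with a common parameter of interest and, in each stratum, an incidental parameter that is canonical in an exponential family. On a finite sample space, take any proper prior for the incidental parameters that is independent across strata, continuous in the parameter of interest and free of $n$. It can give a consistent posterior for infinitely many $n$ only if there is a cut. Thus the reference posterior in a graphical model is consistent for all $n$ if the model is collapsible, and inconsistent for all large $n$ otherwise. In the latter case, on a sufficiently large bounded parameter set, inconsistency for all large $n$ extends to normal random effects and similar hierarchical priors. It also extends to priors depending on $n$, unless they give exponentially small mass to a fixed open set. Finally, for a scalar incidental parameter in a regular exponential family on any sample space, we find all priors free of $n$, proper or not, that reproduce the conditional likelihood for infinitely many $n$ without a cut. There are four cases: one normal, one gamma and two hyperbolic secant.

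*Some key words:* Collapsibility; Cut; Incidental parameter; Mixed parameterisation; Quadratic variance function; Random effects; Reference prior.

## 1 Introduction

This paper concerns the behaviour of default priors when a graphical model, or another exponential family, is fitted to many strata of fixed size.

Consonni & Leucari (2005) obtained reference priors for decomposable models by finding a cut and passing to the associated mixed parameterisation; see also Consonni & Massam (2012). The cut makes the calculation feasible, and one would like to know whether the method can be trusted without it. A classical test is the problem of Neyman & Scott (1948), in which every stratum brings its own incidental parameter. Berger & Bernardo (1992) showed that the reference prior passes this test in the normal model, where the Jeffreys prior fails.

The conditional likelihood gives consistent estimates (Andersen, 1970), and its relation to integrated likelihoods is studied by Severini (1999). Rice (2004, 2008) constructed mixing distributions that reproduce it in Rasch models and matched pairs. Lancaster (2002) proposed priors based on orthogonal parameters, and Arellano & Bonhomme (2009) characterised the priors that remove the leading term of the bias; see Yan et al. (2026) for recent developments. Parametric random-effects models can be consistent for matched pairs (Neuhaus et al., 1994), although in logistic regression a wrong mixing distribution typically produces some bias (Neuhaus et al., 1992).

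We ask instead when a default prior can be exactly consistent. On finite sample spaces Theorem 1 shows that, for independent priors free of the stratum size, consistency at infinitely many sizes requires a cut. Theorem 2 reaches the same conclusion in graphical models, on a large enough parameter set, for broad classes of size-dependent and hierarchical priors. Theorem 3 allows general sample spaces and improper priors, with a scalar incidental parameter. It shows that the normal example belongs to a list of only four.

## 2 Stratified models

### 2.1 *Exponential family representation*

An observation $X$ has density

$$f(x|\psi,\lambda)=h(x,\psi)\exp\{\lambda^Tt(x)-M(\lambda,\psi)\},\tag{1}$$

where $h>0$ and $t(X)\in\mathbb R^d$ is not concentrated on an affine hyperplane. The parameter of interest is $\psi$.

Until § 4 the sample space is finite and $\lambda\in\mathbb R^d$. The parameter $\psi$ lies in a bounded open convex set $\Psi\subset\mathbb R^r$, and $h$ is positive and twice continuously differentiable near the closure of $\Psi$. Boundedness only strengthens our negative results, since a consistent posterior remains consistent when restricted to $\Psi$.

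For fixed $\psi$, the mean $\mu=E\{t(X)\}$ ranges over the interior $\Omega$ of the convex hull of the values of $t$. The map $(\lambda,\psi)\mapsto(\mu,\psi)$ is a homeomorphism. When $\log h$ is linear in $\psi$, it gives the mixed parameterisation (Barndorff-Nielsen, 1978). The statistic $t$ is a *cut* if its distribution given $(\mu,\psi)$ does not depend on $\psi$.

The data consist of $K$ independent strata. Stratum $k$ is a random sample $Y_k$ of size $n$ from $f(\cdot|\psi,\lambda_k)$. Let $T$ be the sum of $t$ over a stratum. The conditional distribution $c_n(y|T,\psi)$ is free of $\lambda$, and $T$ has a distribution of the form

$$P_n(\tau|\psi,\lambda)=b_n(\tau,\psi)\exp\{\lambda^T\tau-nM(\lambda,\psi)\},\qquad \tau\in\mathcal T_n,\tag{2}$$

where $\mathcal T_n$ is finite and $b_n>0$.

### 2.2 *Graphical models*

Let $\mathcal G$ be an undirected graph with vertex set $V$, not necessarily decomposable, and let $X_v\in\{0,\dots,d_v\}$ with $d_v\ge1$. The positive Markov distributions form a minimal exponential family. Its canonical parameters are the log-linear interactions $\theta(D)$, for non-empty complete sets $D$ (Lauritzen, 1996).

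Let $\mathcal H\neq\mathcal G$ be a subgraph with vertex set $A\ne\emptyset$. We let $\lambda$ collect the interactions for which $D$ is complete in $\mathcal H$, and let $\psi$ collect the others. If $\mathcal H$ is the subgraph induced by $A$, this amounts to adding a stratum variable adjacent to the vertices of $A$.

Call $u,v\in A$ *linked* if they are not adjacent in $\mathcal H$ but are joined in $\mathcal G$ by a path, possibly a single edge, with no interior vertex in $A$. The model is *collapsible* if there is no linked pair. For induced subgraphs this is the condition of Asmussen & Edwards (1983), and the first assertion below is due to Frydenberg (1990).

**Proposition 1.** *The statistic $t$ is a cut if and only if the model is collapsible. If $u,v$ are linked, put*

$$p_{ij}=\mathrm{pr}(X_u=i,\ X_v=j,\ X_{A\setminus\{u,v\}}=0),\qquad \omega=\frac{p_{00}p_{11}}{p_{01}p_{10}}.$$

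*Then $\omega$ depends only on $\psi$, equals $1$ at $\psi=0$, and takes every value in $[1,\infty)$ as $\psi$ ranges over $\mathbb R^r$.*

*Proof.* The statistic $t$ is a one-to-one function of $X_A$. In a collapsible model, summing $h$ over $x_{V\setminus A}$ leaves a product of functions on complete sets of $\mathcal H$. For each $\psi$ the law of $X_A$ therefore ranges over the whole graphical model of $\mathcal H$, and $t$ is a cut.

If $u,v$ are linked, no interaction in $\lambda$ involves both, so $\lambda$ cancels from $\omega$ and $\omega(0)=1$. Along a linking path $u=v_0,\dots,v_k=v$, take a log-density equal to $b\sum_i1(x_{v_{i-1}}=x_{v_i})$ plus a constant. Then $\omega$ is continuous in $b$ and tends to infinity with $b$. Being analytic, $\omega$ is constant on no open set, so $t$ is not a cut. □

*Example.* Consonni & Leucari (2005) use a model for six coronary risk factors, with cliques $\{b,c\}$, $\{b,e\}$, $\{a,e\}$, $\{d,e\}$ and $\{f\}$. Here $a$ is smoking, $b$ is strenuous mental work and $e$ is a lipoprotein ratio. Imagine the study repeated in many workplaces. Their cut corresponds to $A=\{b,e\}$, which is collapsible. If instead the main effects of smoking and mental work vary between workplaces, then $A=\{a,b\}$, and this pair is linked through $e$.

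### 2.3 *Priors and consistency*

A *hierarchical prior* has a hyperparameter $\xi$ in a locally compact separable metric space $\Xi$. Given $(\psi,\xi)$, the $\lambda_k$ are independent, with a probability distribution $\pi(d\lambda|\psi,\xi)$ that is weakly continuous in $(\psi,\xi)$. The prior of $(\psi,\xi)$ is proportional to $a_K(\psi)\Pi(d\psi,d\xi)$, where $\Pi$ is a probability with full support and

$$\sup_\Psi|\log a_K|=o(K).\tag{3}$$

The factor $a_K$ is needed for reference priors. If $\Xi$ is a single point, we speak of an *independent prior*.

The posterior is *consistent for size $n$* if, for every true value $\psi_0\in\Psi$ and every bounded sequence $(\lambda_k)$, the posterior probability of each neighbourhood of $\psi_0$ tends to one in probability as $K\to\infty$.

The integrated likelihood of a stratum is $c_n(y|T,\psi)\,m_n(T|\psi,\xi)$, where

$$m_n(\tau|\psi,\xi)=\int P_n(\tau|\psi,\lambda)\,\pi(d\lambda|\psi,\xi).$$

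An independent prior is *exact for size $n$* if $m_n(\cdot|\psi)$ does not depend on $\psi$. The integrated likelihood is then proportional to the conditional likelihood.

Let $\Delta$ be the simplex of distributions on $\mathcal T_n$, and let $\mathcal C_\psi$ be the convex hull of the distributions (2) as $\lambda$ varies. The functions $\lambda\mapsto e^{\lambda^T\tau}$ are linearly independent, so $\mathcal C_\psi$ has non-empty interior in $\Delta$. An interior point is interior to the hull of finitely many of these distributions. By continuity it therefore belongs to $\mathcal C_{\psi'}$ for all $\psi'$ near $\psi$.

Let $\Gamma$ be the closure in $\Psi\times\Delta$ of the set of pairs $\{\psi,m_n(\cdot|\psi,\xi)\}$, and let $S_\psi$ be its section at $\psi$. For strictly positive $P\in\Delta$, define the upper semicontinuous function

$$\Phi_P(\psi)=\max_{m\in S_\psi}\sum_\tau P(\tau)\log m(\tau).$$

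**Lemma 1.** *If the posterior is consistent for size $n$ and $P$ is interior to $\mathcal C_{\psi_0}$, then $\Phi_P$ is constant near $\psi_0$.*

*Proof.* Take $\psi_1,\psi_2$ in a ball about $\psi_0$ on which $P\in\mathcal C_\psi$. Let $\psi_1$ be the true value. Choose the $\lambda_k$ from a finite set so that the average law of $T_1,\dots,T_K$ tends to $P$. The empirical distribution of the $Y_k$ then converges almost surely to $P(T)c_n(y|T,\psi_1)$.

The integrated log-likelihood depends only on $(\psi,m)\in\Gamma$. Divided by $K$, it converges, up to an additive constant, to

$$-D(\psi)+\sum_\tau P(\tau)\log m(\tau).$$

Here $D$ is an average of Kullback–Leibler divergences between conditional distributions, so $0\le D(\psi)\le C|\psi-\psi_1|^2$. The convergence is uniform where $m$ is bounded away from zero. For upper bounds no such restriction is needed, because $\log m\le0$ and, for each $\eta>0$, the empirical frequencies of $T$ eventually exceed $(1-\eta)P$.

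Suppose that $\Phi_P(\psi_2)-D(\psi_2)>\Phi_P(\psi_1)$. By upper semicontinuity there are constants $\beta_1<\beta_2$, a neighbourhood $U_1$ of $\psi_1$, and a neighbourhood $U_2$ in $\Gamma$ of a maximising point over $\psi_2$, with the following property. Eventually the normalised log-likelihood is below $\beta_1$ whenever $\psi\in U_1$, and above $\beta_2$ on $U_2$. The set $U_2$ has positive probability under $\Pi$. By (3), the posterior probability of $U_1$ tends to zero, a contradiction.

Hence $\Phi_P(\psi_2)\le\Phi_P(\psi_1)+C|\psi_2-\psi_1|^2$ for all pairs in the ball. Subdividing the segment between the two points removes the last term, and exchanging them gives equality. □

**Proposition 2.** *An independent prior whose posterior is consistent for size $n$ is exact for size $n$. The converse holds if the conditional distributions $c_n$ identify $\psi$ on the closure of $\Psi$.*

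*Proof.* Here $S_\psi=\{m_n(\cdot|\psi)\}$. Apply Lemma 1 to $|\mathcal T_n|$ linearly independent interior points of $\mathcal C_{\psi_0}$. It follows that $\log m_n(\cdot|\psi)$ is locally constant, and hence constant.

Conversely, under an exact prior the posterior uses only the conditional likelihood. Its logarithm, divided by $K$, differs from its expectation by $o(1)$ almost surely, uniformly in $\psi$. For bounded $(\lambda_k)$, every value of $T$ has probability bounded away from zero. By identifiability and compactness, the expectation outside any neighbourhood of $\psi_0$ is below its value at $\psi_0$ by a fixed amount. Consistency follows from (3) and the full support of $\Pi$. □

The first implication is a global form of the completeness argument that Godambe (1976) used for estimating equations.

## 3 Default priors for discrete models

### 3.1 *Priors that do not depend on the stratum size*

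Call an independent prior *orthogonal* if the distribution it induces on $\mu$ does not depend on $\psi$.

**Theorem 1.** *Consider model (1) on a finite sample space, with an independent prior $\pi(d\lambda|\psi)$ that does not depend on $n$.*

(i) *If the prior is orthogonal and the posterior is consistent for one size $n$, then $t$ is a cut.*

(ii) *If the posterior is consistent for infinitely many $n$, then the prior is orthogonal and $t$ is a cut.*

(iii) *If the prior is orthogonal and $t$ is a cut, then the posterior is consistent for every $n$ at which $c_n$ identifies $\psi$ on the closure of $\Psi$.*

*Proof.* For (i), fix $\psi$ and $\psi'$. Let $Q_\mu$ and $Q'_\mu$ be the corresponding laws of $T$ with mean $n\mu$. By (2),

$$\log\frac{Q_\mu(\tau)}{Q'_\mu(\tau)}=g(\tau)+\text{an affine function of }\tau,\qquad g(\tau)=\log\frac{b_n(\tau,\psi)}{b_n(\tau,\psi')}.$$

Only the affine function depends on $\mu$, and it has the same expectation under both laws. Their symmetrised Kullback–Leibler divergence is therefore

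$$J(\mu)=\sum_\tau\{Q_\mu(\tau)-Q'_\mu(\tau)\}g(\tau)\ge0.$$

Integrate with respect to the common prior of $\mu$. By Proposition 2,

$$\int J(\mu)\,\pi(d\mu)=\sum_\tau\{m_n(\tau|\psi)-m_n(\tau|\psi')\}g(\tau)=0.$$

Thus $Q_\mu=Q'_\mu$ for some $\mu$. Taking $n$th roots of moment generating functions shows that the two laws of $t(X)$ agree. A natural exponential family is generated by any one of its members, so the two families coincide and $t$ is a cut.

For (ii), let $\varphi$ be continuous on the closure of $\Omega$. Since $t$ is bounded,

$$E\{\varphi(T/n)|\psi,\mu\}\to\varphi(\mu)\quad\text{uniformly in }(\psi,\mu).\tag{4}$$

Exactness for infinitely many $n$ therefore implies that $\int\varphi(\mu)\pi(d\mu|\psi)$ is free of $\psi$. The prior is orthogonal, and (i) applies.

In (iii) the prior is exact for every $n$, and Proposition 2 applies. □

### 3.2 *Reference priors*

Return to the graphical model, with the ordered groups $\psi$ and $(\lambda_1,\dots,\lambda_K)$. Let $\Sigma(\lambda,\psi)$ be the covariance matrix of $t(X)$, and let $I(\lambda,\psi)$ be its Schur complement in the Fisher information matrix. The two-group reference prior, in the form that applies when the conditional prior is proper (Bernardo & Smith, 1994, § 5.4), is

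$$\pi^R(d\lambda|\psi)\propto\det\{\Sigma(\lambda,\psi)\}^{1/2}d\lambda,\qquad a_K(\psi)=\exp\Big[\tfrac12E\log\det\Big\{\sum_{k=1}^KI(\lambda_k,\psi)\Big\}\Big].$$

Here $\pi^R$ is normalised for each $\psi$, the expectation is under independent draws from it, and $\Pi$ is uniform on $\Psi$.

**Corollary 1.** *In a collapsible graphical model the reference posterior is consistent for every $n$. In any other graphical model it is inconsistent for all sufficiently large $n$, however small the open set $\Psi$.*

*Proof.* We first verify the conditions of § 2.3. By the Cauchy–Binet formula, $\det\Sigma$ is a positive linear combination of products $\prod_{x\in B}f(x|\psi,\lambda)$. The sets $B$ consist of $d+1$ cells with affinely independent values of $t$. On each such set the range of $\lambda^Tt$ is at least $c|\lambda|$, so its least probable cell has probability at most $Ce^{-c|\lambda|}$. Hence $\pi^R$ is proper and continuous in $\psi$, with exponential tails uniformly on $\Psi$.

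The same formula, applied to the full information matrix, gives $\det I\ge ce^{-C|\lambda|}$. The entries of $I$ are bounded. Thus $c\le a_K\le CK^{r/2}$, which gives (3).

If the model is not collapsible, apply Proposition 1 and Theorem 1(ii). If it is collapsible, $\Sigma$ is a function of $\mu$ alone and $\pi^R\propto(\det\Sigma)^{-1/2}d\mu$ is orthogonal. The law of $T$ given $\mu$ is free of $\psi$, so $c_n$ identifies $\psi$, and Theorem 1(iii) applies. □

### 3.3 *Two binomial samples*

One might try to repair the prior by adapting it to $n$, or by giving it hyperparameters. Both attempts meet an obstruction that is already present for the total of two binomial counts.

Let $s=\lfloor n/2\rfloor$ and $N=n-s$. For $0<\varepsilon<1$ write

$$Z(x)=(1+x)^N(1+\varepsilon/x)^s=\sum_{j=-s}^N\gamma_jx^j.$$

Suppose that $N$ trials have odds $x$ and $s$ trials have odds $x/\varepsilon$. The probability of $s+j$ successes in all is then $\gamma_jx^j/Z(x)$. For measures $\sigma_0,\sigma_1$ on $(0,\infty)$ of mass at most one, define

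$$F_0(w)=\binom n{s+w}\int\frac{x^{s+w}}{(1+x)^n}\,\sigma_0(dx),\qquad F_1(w)=\int\frac{x^w}{Z(x)}\,\sigma_1(dx).$$

The binomial coefficient is defined by gamma functions, and both functions are analytic for $-s<\operatorname{Re}w<N$.

**Lemma 2.** *There are absolute constants $\varepsilon\in(0,1)$, $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $F_0(j)=\gamma_jF_1(j)$ for all integers $-s\le j\le N$, then $F_0(1/2)\le e^{-3\delta n}$.*

*Proof.* We interpolate $\gamma_j$ analytically in two different ways. A finite form of the argument behind Carlson's theorem (Boas, 1954) shows that both interpolations nearly satisfy the assumed identity between the integers. This is possible only if $F_0$ is small.

Put $a=\varepsilon^{1/2}$. We take $a$ small, and then $n$ large in terms of $a$. Choose $R\in[na-1,na]$ and $L\in[n/50-1,n/50]$, both in $\mathbb Z+\frac12$. The letter $C$ denotes absolute constants, and factors depending only on $a$ are absorbed into $e^{CR}$. We work in the rectangle

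$$\mathcal Q=\{w=\alpha+i\beta:\ -R\le\alpha\le L,\ |\beta|\le L\}.$$

*Step 1.* Let $z(\alpha)=\min_{\rho>0}Z(\rho)\rho^{-\alpha}$, so that $|F_1(w)|\le1/z(\alpha)$. We claim that some $\rho\in[a,1/2]$ satisfies

$$Z(\rho)\rho^{-\alpha}\le e^{CR}z(\alpha).\tag{5}$$

The logarithm of the left side is convex in $\log\rho$. Its slope at $\rho=1/2$ is at least $N/3-2\varepsilon s-L>0$, so the minimiser is below $1/2$. If the minimiser is at least $a$, take it. Otherwise write it as $a/\tau$ with $\tau>1$. Bernoulli's inequality gives $(1+a\tau)^s\ge(1+\tau sa/R)^R\ge(\tau/3)^R$, whence $z(\alpha)\ge3^{-R}a^{-\alpha}$. Since $Z(a)\le e^{R+1}$, the choice $\rho=a$ satisfies (5).

*Step 2.* In the plane slit along the negative axis, define

$$\gamma_+(w)=\frac1{2\pi i}\int Z(x)x^{-w-1}dx,$$

where the path runs anticlockwise from $-1$ on the lower edge to $-1$ on the upper edge. This function is entire, and $\gamma_+(j)=\gamma_j$. We show that

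$$|\gamma_+(w)|\le e^{CR}z(\alpha)e^{2\pi|\beta|/3},\qquad w\in\mathcal Q.\tag{6}$$

With $\rho$ as in (5), deform the path into pieces of three kinds.

On the arc $|x|=\rho$, $|\arg x|\le2\pi/3$, we have $|Z(x)x^{-w}|\le Z(\rho)\rho^{-\alpha}e^{2\pi|\beta|/3}$.

On the rays $\arg x=\pm2\pi/3$, $\rho\le|x|\le1/2$, write $|x|=a\tau$. Here $|1+\varepsilon/x|\le1$ and $|1+x|^N\le e^{-N|x|/4}\le e^{-R\tau/12}$. Also $|x|^{-\alpha}\le\rho^{-\alpha}\tau^R$. Thus $|Z(x)x^{-w}|\le5^R\rho^{-\alpha}e^{2\pi|\beta|/3}$.

On the segments from $\frac12e^{\pm2\pi i/3}$ to $-1$, we have $1/2\le|x|\le1$, $|1+\varepsilon/x|\le1$ and $|1+x|\le\sqrt3/2$. Hence

$$|Z(x)x^{-w}|\le\big\{(\sqrt3/2)^{n/3}a^{-R}e^{\pi L/3}\big\}\rho^{-\alpha}e^{2\pi|\beta|/3},$$

and the factor in braces is at most one when $a$ is small.

Along the whole path $\int|dx/x|\le C\log(1/a)$. Since $Z(\rho)\ge1$, inequality (6) follows from (5).

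*Step 3.* For $k>0$,

$$\Big|\frac{\Gamma(k+1)}{\Gamma(k+1+i\beta)}\Big|^2=\prod_{j\ge1}\Big\{1+\frac{\beta^2}{(k+j)^2}\Big\}\le e^{\beta^2/k}.$$

By Stirling's formula, $\binom nkx^k(1+x)^{-n}\le1$ for real $k\in[n/4,3n/4]$, all $x>0$ and large $n$. Thus $|F_0(\pm w)|\le e^{4\beta^2/n}\le e^{|\beta|}$ on $\mathcal Q$.

The function $H=\gamma_+F_1-F_0$ vanishes at the integers in $\mathcal Q$, so $H(w)/\sin\pi w$ is analytic there. On the boundary $|\sin\pi w|\ge e^{\pi|\beta|}/4$, and the quotient is at most $e^{CR-\pi|\beta|/3}$ in modulus.

Put $\zeta=w+R$ and $\chi(w)=(L/\zeta)^{\zeta/2}$. This function is continuous on $\mathcal Q$ and analytic inside, with

$$\log|\chi(w)|=\tfrac12(\operatorname{Re}\zeta)\log(L/|\zeta|)+\tfrac12\beta\arg\zeta.$$

On the boundary either $\operatorname{Re}\zeta=0$ or $|\zeta|\ge L$, so $|\chi|\le e^{\pi|\beta|/4}$ there. The maximum principle gives $|\chi(w)H(w)/\sin\pi w|\le e^{CR}$ throughout $\mathcal Q$. At $w=\pm1/2$ we have $L/\zeta\ge1/(100a)$, and hence

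$$|\gamma_+(w)F_1(w)-F_0(w)|\le e^{CR}a^{R/2},\qquad w=\pm\tfrac12.\tag{7}$$

*Step 4.* The substitution $x\mapsto\varepsilon/x$ exchanges $N$ and $s$ in $Z$, and replaces $F_1(w)$ by $\varepsilon^wF_1(-w)$. Steps 1–3 apply again, with $F_0(-w)$ in place of $F_0(w)$. They give (7) with $\gamma_+$ replaced by $\gamma_-$, the integral of the same integrand along a path from $-\varepsilon$ to $-\varepsilon$.

The two paths differ by the two edges of the slit between $-1$ and $-\varepsilon$. Therefore

$$|\gamma_+(\tfrac12)-\gamma_-(\tfrac12)|=\frac1\pi\int_\varepsilon^1(1-y)^N(1-\varepsilon/y)^sy^{-3/2}dy\ge e^{-CR},$$

as one sees by restricting the integral to $[a,2a]$. Subtracting the two versions of (7) gives $F_1(1/2)\le e^{CR}a^{R/2}$.

By (6) and $z(1/2)\le Z(a)a^{-1/2}$, we also have $|\gamma_+(1/2)|\le e^{CR}$. A last use of (7) yields $F_0(1/2)\le(e^Ca^{1/2})^R$. Fix $a$ so small that $e^Ca^{1/2}\le e^{-1}$, and take $\delta=a/4$. □

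### 3.4 *Size-dependent and hierarchical priors*

In a graphical model that is not collapsible, choose a linked pair $u,v$. By Proposition 1 there is a value $\psi^*$ with $\omega(\psi^*)=1/\varepsilon$, where $\varepsilon$ is the constant of Lemma 2. Let $O$ be the set of $\lambda$ for which, at $\psi=0$, all four probabilities $p_{ij}$, $i,j\in\{0,1\}$, exceed $e^{-\delta}/4$. This set is open. It is non-empty, as is seen by making the main effects of the other variables in $A$ very negative. Neither $\psi^*$ nor $O$ depends on $n$.

**Proposition 3.** *For all sufficiently large $n$, any probability measures $\pi_0,\pi_1$ satisfying*

$$\int P_n(\cdot|0,\lambda)\,\pi_0(d\lambda)=\int P_n(\cdot|\psi^*,\lambda)\,\pi_1(d\lambda)$$

*also satisfy $\pi_0(O)\le e^{-\delta n}$.*

*Proof.* Let $B$ be the event that all $n$ observations have $X_{A\setminus\{u,v\}}=0$ and $X_u,X_v\in\{0,1\}$, and that exactly $s$ of them have $X_v=1$. Both $B$ and the number $n_u$ of observations with $X_u=1$ are determined by $T$. Given $B$, the count $n_u$ is the total of two binomial counts, of sizes $N$ and $s$, with odds $x=p_{10}/p_{00}$ and $\omega x$.

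Let $\sigma_0$ be the image of $\mathrm{pr}(B|0,\lambda)\pi_0(d\lambda)$ under $\lambda\mapsto x$. Define $\sigma_1$ in the same way from $\psi^*$ and $\pi_1$. Equating the two probabilities of $B\cap\{n_u=s+j\}$ gives the hypothesis of Lemma 2. Hence

$$e^{-3\delta n}\ge F_0(\tfrac12)=\binom n{s+1/2}\binom ns\int p_{00}^{N-1/2}p_{10}^{1/2}p_{11}^s\,d\pi_0\ge\frac cn\,e^{-\delta n}\pi_0(O),$$

where the last step uses Stirling's formula. □

Call a hierarchical prior *regular* if it has the following two properties.

Property 1. Every $\pi(\cdot|\psi,\xi)$ has support $\mathbb R^d$.

Property 2. If $\psi_j$ converges in $\Psi$ and $\xi_j$ eventually leaves every compact subset of $\Xi$, then $\pi(\cdot|\psi_j,\xi_j)$ does not converge weakly to a probability with support $\mathbb R^d$.

Property 2 is automatic when $\Xi$ is compact. Normal random effects, with unknown mean and positive definite covariance matrix, are regular. Indeed, weak convergence of normal laws forces convergence of their parameters, and a singular limit lacks full support.

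**Theorem 2.** *Consider a graphical model that is not collapsible, and let $\Psi$ contain $0$ and $\psi^*$. In each of the following cases, the posterior is inconsistent for all sufficiently large $n$.*

(i) *For each $n$ the prior is an independent prior $\pi_n(d\lambda|\psi)$, and $\log\pi_n(O|0)=o(n)$. In particular, this holds if $\pi_n(\cdot|0)$ converges weakly to a probability with full support.*

(ii) *The prior is a regular hierarchical prior, and the family $\pi(\cdot|\psi,\xi)$ does not depend on $n$.*

*Proof.* Case (i) follows from Propositions 2 and 3.

For (ii), fix $\xi_0$ and put $P^{(n)}=m_n(\cdot|0,\xi_0)$. Let $\Psi_0\subset\Psi$ be a compact neighbourhood of the segment from $0$ to $\psi^*$. We claim that there is a compact set $\Xi_0$ such that, for all large $n$,

$$\psi\in\Psi_0,\quad\|m_n(\cdot|\psi,\xi)-P^{(n)}\|_1\le1/n\quad\Longrightarrow\quad\xi\in\Xi_0.\tag{8}$$

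Otherwise there are $n_j\to\infty$, convergent $\psi_j\in\Psi_0$, and $\xi_j$ leaving every compact set, for which the inequality holds. By (4), the law of $\mu$ under $(\psi_j,\xi_j)$ converges weakly to its law under $(0,\xi_0)$. That law is concentrated on $\Omega$ and has full support. Since $\lambda$ is a continuous function of $(\mu,\psi)$, the laws $\pi(\cdot|\psi_j,\xi_j)$ converge to a probability with full support. This contradicts Property 2.

Now let $n$ be large and suppose that the posterior is consistent. Let $U$ be the set of $\psi$ on the segment for which $P^{(n)}\in S_\psi$. It is closed and contains $0$. If $\psi\in U$, then (8) and continuity give $P^{(n)}=m_n(\cdot|\psi,\xi)$ for some $\xi\in\Xi_0$.

This point is interior to $\mathcal C_\psi$. If it were not, some non-zero affine function on $\Delta$ would be non-negative on $\mathcal C_\psi$ and non-positive at $P^{(n)}$. By Property 1 it would vanish at $P_n(\cdot|\psi,\lambda)$ for every $\lambda$, although $\mathcal C_\psi$ has non-empty interior.

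By Lemma 1, $\Phi_{P^{(n)}}$ is constant near $\psi$. Its value there is $\sum P^{(n)}\log P^{(n)}$, which is attained only at $m=P^{(n)}$. Hence $U$ is open in the segment, and so contains $\psi^*$. Proposition 3 now gives $\pi(O|0,\xi_0)\le e^{-\delta n}$, which is false for large $n$. □

*Example (continued).* With $A=\{b,e\}$, the reference posterior is consistent for every workplace size. With $A=\{a,b\}$, it is inconsistent for all large sizes. Once $\Psi$ contains $0$ and $\psi^*$, bivariate normal random effects for the two main effects are also inconsistent for all large sizes. So is any sequence of corrected independent priors converging to the conditional reference prior. Enlarging $A$ to $\{a,b,e\}$ restores a cut, at the price of letting more interactions vary.

## 4 General sample spaces and improper priors

### 4.1 *Classification for a scalar incidental parameter*

Now let (1) be a density on an arbitrary sample space, with $h>0$ and $d=1$. For each $\psi$ in a connected set $\Psi$, let $\lambda$ range over the whole natural parameter space, assumed open and non-empty. The mean space $\Omega$ is then the interior of the convex hull of the support of $t$, and does not depend on $\psi$. We assume that the variance function $V_\psi(\mu)$ of $t(X)$ is continuous in $\psi$. A variance function determines its family, so $t$ is a cut exactly when $V_\psi$ is free of $\psi$.

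The prior $\pi(d\mu|\psi)$ may be any non-zero $\sigma$-finite measure. It is *exact for size $n$* if, for each $\psi$, the integrated likelihood is almost everywhere finite, and the measure

$$m_n(B|\psi)=\int\mathrm{pr}(T/n\in B|\psi,\mu)\,\pi(d\mu|\psi)$$

does not depend on $\psi$.

We state the result in terms of exactness, which needs no smoothness of the prior. Suppose that the conditional likelihood and the density of $m_n$ are continuously differentiable on an open set $\Psi$, and that the conditional score has mean zero. Completeness of $T$ then makes exactness equivalent to the integrated score having mean zero for all $(\psi,\lambda)$. This is the usual first-order condition for consistency.

**Theorem 3.** *Under these assumptions, suppose that $t$ is not a cut. A prior that does not depend on $n$ is exact for infinitely many $n$ if and only if, after an affine transformation of $t$ and multiplication of the prior by a constant, one of the following holds.*

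| Case | Family of $t$ | $V_\psi(\mu)$ | Prior |
|---|---|---|---|
| (a) | normal | $c(\psi)$ | $d\mu$ |
| (b) | gamma | $c(\psi)\mu^2$, $\mu>0$ | $(b_0+b_1\mu)\mu^{-2}d\mu$ |
| (c) | generalised hyperbolic secant | $c_0(\psi)+c_1(\psi)\mu+c_2\mu^2$ | $d\mu$ |
| (d) | generalised hyperbolic secant | $c(\psi)(1+\mu^2)$ | $(1+\mu^2)^{-1}d\mu$ |

*In (b), $b_0,b_1\ge0$ are constants, not both zero. In (c), $c_2>0$ is constant and the quadratic has no real root. Exactness then holds for all $n$, subject to $n>c_2$ in (c).*

*Proof of sufficiency.* In (a), $m_n$ is Lebesgue measure. In (b), $T/n$ is $\mu$ times a variable with mean one and law free of $\mu$, and a change of variable shows that $m_n$ equals the prior.

Let $V(\mu)=c(1+\mu^2)$, $\nu=n/c$ and $\mu=\tan\theta$. Then $\nu T/n$ has density (Morris, 1982)

$$\frac{2^{\nu-2}}{\pi\Gamma(\nu)}\Big|\Gamma\Big(\frac{\nu+iy}2\Big)\Big|^2e^{\theta y}\cos^\nu\theta.$$

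Cauchy's beta integral states that

$$\int_{-\pi/2}^{\pi/2}e^{\theta y}\cos^k\theta\,d\theta=\frac{\pi\Gamma(k+1)}{2^k|\Gamma\{1+(k+iy)/2\}|^2},\qquad k>-1.$$

With $k=\nu$, the prior $d\theta$ gives $m_n$ the density $(1+\tau^2)^{-1}$, which proves (d). With $k=\nu-2$ and $\nu>1$, the prior $d\mu$ gives the constant density $\nu/(\nu-1)$. This constant is unchanged by affine transformations of $t$, which proves (c). □

The identities just used are classical. The content of the theorem is that the list is complete.

### 4.2 *Proof of necessity*

We turn exactness into differential equations, as is done in characterising exact saddlepoint approximations (Daniels, 1980).

*Step 1: expansion.* Let $\varphi$ be smooth with compact support in $\Omega$. The cumulants of $t(X)$ satisfy $\kappa_2=V$ and $\kappa_{j+1}=V\kappa_j'$. Taylor's theorem gives an expansion to every order,

$$E\{\varphi(T/n)\}\sim\varphi+\sum_{k\ge1}n^{-k}L_k\varphi,$$

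uniformly for $\mu$ in compact sets. Each $L_k$ is a differential operator with analytic coefficients, whose term of lowest order is $\kappa_{k+1}\varphi^{(k+1)}/(k+1)!$. In particular,

$$L_1\varphi=\frac{\kappa_2\varphi''}2,\qquad L_2\varphi=\frac{\kappa_3\varphi'''}6+\frac{\kappa_2^2\varphi^{(4)}}8,\qquad L_3\varphi=\frac{\kappa_4\varphi^{(4)}}{24}+\frac{\kappa_2\kappa_3\varphi^{(5)}}{12}+\frac{\kappa_2^3\varphi^{(6)}}{48}.$$

The expansion may be integrated against the prior. To see this, note that finiteness of the integrated likelihood for one $n_0\ge2$ gives $\int e^{-n_0(M-t_0\lambda)}d\pi<\infty$ for some $t_0\in\Omega$. Thus $\pi$ is locally finite. Let $t_1$ be the largest point of the support of $\varphi$. For $\mu>t_1$, Chernoff's bound gives $|E\varphi(T/n)|\le Ce^{-nD}$, where

$$D=M-t_1\lambda-\min_\lambda(M-t_1\lambda).$$

For $\mu$ bounded away from $t_1$, the function $D$ is bounded below by a positive constant. Writing $t_1=\eta t_0+(1-\eta)t_2$, with $\eta>0$ small and $t_2\in\Omega$, also gives $D\ge\eta(M-t_0\lambda)-C$. These values of $\mu$ therefore contribute an exponentially small amount, and the same holds on the left.

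Exactness for infinitely many $n$ now shows that $\pi(d\mu|\psi)=\pi(d\mu)$, and that every integral $\int L_k\varphi\,d\pi$ is free of $\psi$.

*Step 2: differential equations.* Fix one member $V_0$ of the family. Since $t$ is not a cut, continuity and connectedness show that there are infinitely many distinct functions $V_\psi$. The equation for $k=1$ says that the measure $(V_\psi-V_0)\pi$ has vanishing second derivative. Hence

$$(V_\psi-V_0)\,\pi(d\mu)=\ell_\psi(\mu)\,d\mu,\qquad\ell_\psi\text{ affine}.\tag{9}$$

Take $V_\psi\ne V_0$. By (9) and local finiteness, $\pi$ consists of an analytic density and possibly atoms at the isolated zeros of $V_\psi-V_0$. In each equation of Step 1, the smooth part and the parts supported at points must vanish separately. An atom would therefore force all cumulants of the two families to agree at that mean, so that the families would coincide. Thus $\pi$ has an analytic density, again denoted by $\pi$, which is not identically zero.

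Put

$$W=1/\pi,\qquad\rho_\psi=\pi V_\psi=\rho_0+\ell_\psi,\qquad q_\psi=\rho_\psi^2-\rho_0^2=\ell_\psi(2\rho_0+\ell_\psi).$$

Integration by parts, with $\rho=\pi V$, gives

$$24L_2^*\pi=(3\rho'V-\rho V')''',\qquad48L_3^*\pi=\{2\rho(VV')'-4(\rho VV')'+(\rho V^2)''\}^{(4)}=(\rho''V^2)^{(4)}.$$

Substitute $V_\psi=\rho_\psi W$ and subtract the expressions for $V_0$. For every $\psi$,

$$q_\psi'W-q_\psi W'\ \text{ is a polynomial of degree at most }2,\tag{10}$$

$$\rho_0''W^2q_\psi\ \text{ is a polynomial of degree at most }3.\tag{11}$$

*Step 3: $\rho_0$ and $W$ are rational.* If $\rho_0''\equiv0$, then $\rho_0$ is affine. Otherwise, (11) shows that $\rho_0''W^2(2\rho_0+\ell_\psi)$ is rational whenever $\ell_\psi\ne0$. Subtracting two such expressions shows that $\rho_0''W^2$ is rational, and hence so is $\rho_0$.

If two of the $q_\psi$ are linearly independent, their equations (10) can be solved for $W$, which is then rational.

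If not, choose $\rho_1\ne\rho_0$ and put $g=\rho_1/\rho_0$. Then $1+c(g^2-1)$ is the square of a rational function for infinitely many $c$. For non-constant $g$, however, it has a simple zero for all but finitely many $c$. So $g$ is constant, $\rho_0=\ell_1/(g-1)$ is affine, and $q_1$ is proportional to $\rho_0^2$. By (10), $(W/\rho_0^2)'$ is a polynomial of degree at most two divided by $\rho_0^4$. This has a rational primitive, and again $W$ is rational.

*Step 4: each $V_\psi$ is a polynomial.* Let $z\in\mathbb C$, and let $e$ be the order of vanishing of $W$ at $z$, negative for a pole.

Suppose that $\rho_0$ has a pole of order $k$ at $z$. A non-zero $q_\psi$ has order at most $1-k$ there, and $\rho_0''$ has order $-k-2$. By (11),

$$e\ge k+1,\tag{12}$$

so $V_\psi=\rho_\psi W$ has no pole at $z$.

Suppose instead that $\rho_0$ is finite at $z$ and $e<0$. For non-zero $q_\psi$, the expression in (10) has order $\operatorname{ord}_zq_\psi+e-1$. Hence $\operatorname{ord}_zq_\psi\ge1-e\ge2$. If $\rho_0(z)\ne0$, one of $\rho_\psi\pm\rho_0$ would vanish to second order, leaving only two possibilities for $\ell_\psi$. Therefore $\rho_\psi(z)=0$ for all $\psi$. The slopes $\rho_\psi'(z)$ then take infinitely many values, so some $q_\psi$ has order exactly two. Thus $e=-1$, and again no $V_\psi$ has a pole at $z$.

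*Step 5: the degree is at most three.* Here degree means order of growth at infinity. If $\deg\rho_0=k\ge2$, then (11) gives $2k-2+2\deg W\le3$, so $\deg V_\psi\le2$. If $\deg\rho_0\le1$ and $\deg W\le2$, then $\deg V_\psi\le3$.

It remains to consider $\deg\rho_0\le1$ and $\deg W\ge3$. Then $\deg q_\psi<\deg W$, and (10) gives $\deg q_\psi\le3-\deg W\le0$. Let $\alpha_\psi$ be the polynomial part of $\rho_\psi$. It follows that $\alpha_\psi^2-\alpha_0^2$ is constant, so either $\alpha_\psi=\pm\alpha_0$ or both are constant. As there are infinitely many distinct $\alpha_\psi$, all are constant, and some $q_\psi$ has degree zero. Hence $\deg W=3$ and $\deg V_\psi\le3$.

*Step 6: the ends of $\Omega$.* Suppose that $\Omega$ has a finite endpoint, which we may take to be a left endpoint at $0$. Then $\lambda\to-\infty$ as $\mu\to0$, and $d\lambda=d\mu/V_\psi$ forces $V_\psi(0)=0$. Since $dM=\mu\,d\mu/V_\psi$, the variable $t(X)$ has an atom at zero exactly when $V_\psi'(0)>0$.

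If there is such an atom, $\lambda^{-1}\log\mu$ converges both to $V_\psi'(0)$ and to the essential infimum of the positive values of $t$. As $h>0$, this infimum is free of $\psi$. Thus $V_\psi-V_0=O(\mu^2)$, and (9) gives $\pi(\mu)\ge c/\mu$ near zero. But $\mathrm{pr}(T=0)\to1$ as $\mu\to0$. The integrated likelihood is then infinite on the event $T=0$, contrary to exactness.

Every finite endpoint is therefore a multiple zero of $V_\psi$. By Step 5 there is at most one such endpoint, so $\Omega$ is unbounded. If $V_\psi$ had degree three, both $\lambda$ and $M$ would have finite limits at an infinite end of $\Omega$. By Fatou's lemma the natural parameter space would contain an endpoint, although it is open. Hence $\deg V_\psi\le2$.

*Step 7: the list.* If $\Omega=(0,\infty)$, then $V_\psi=c(\psi)\mu^2$, and (9) gives case (b).

If $\Omega=\mathbb R$, the function $\pi=\ell_\psi/(V_\psi-V_0)$ is non-negative and has no real pole. So it is either constant or the reciprocal of a quadratic without real roots. If it is constant, the differences $V_\psi-V_0$ are affine, which gives (a) or (c). Otherwise we may take $W=1+\mu^2$. Its zeros are simple, so by (12) the function $\rho_\psi=V_\psi/W$ has no pole. It is therefore constant in $\mu$, which gives (d). The families with these variance functions are identified by Morris (1982). □

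**Corollary 2.** *In the setting of Theorem 3, suppose that the prior has the form of a conditional reference prior, $k(\psi)V_\psi(\mu)^{-1/2}d\mu$, and is exact for infinitely many $n$. Then the family of $t$ is normal or gamma.*

*Proof.* In cases (c) and (d) the prior is not proportional to $V_\psi^{-1/2}$. □

## 5 Discussion

The construction of Consonni & Leucari (2005) combines a cut with prior independence of the two blocks of the mixed parameter. Theorem 1 shows that, on a finite sample space, both features are forced on any independent prior that is free of the stratum size and consistent for infinitely many sizes. Corollary 2 places the normal example of Berger & Bernardo (1992): for a scalar incidental parameter without a cut, its only companion is the gamma family.

Finiteness cannot simply be dropped from the argument for Theorem 1. Case (d) of Theorem 3 has a proper orthogonal prior, the Cauchy distribution, that is exact for every $n$ without a cut. The requirement of a finite integrated likelihood also matters. For a negative binomial total, the prior $d\mu/\mu$ gives mass $1/\tau$ to each $\tau\ge1$ whatever the shape parameter, and fails only at $\tau=0$.

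Theorem 2 is compatible with the positive results for matched pairs, since it concerns large stratum sizes. It is also compatible with the consistency of nonparametric mixtures (Kiefer & Wolfowitz, 1956), which admit mixing distributions without full support and so violate Property 1.

We have not bounded the size of the asymptotic bias, which may be small when $n$ is large. We do not know whether Theorem 2 holds on arbitrarily small parameter sets, as Theorem 1 does. The classification in Theorem 3 remains open for a vector incidental parameter.

## References

ANDERSEN, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. R. Statist. Soc.* B **32**, 283–301.

ARELLANO, M. & BONHOMME, S. (2009). Robust priors in nonlinear panel data models. *Econometrica* **77**, 489–536.

ASMUSSEN, S. & EDWARDS, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70**, 567–78.

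BARNDORFF-NIELSEN, O. E. (1978). *Information and Exponential Families in Statistical Theory*. Chichester: Wiley.

BERGER, J. O. & BERNARDO, J. M. (1992). On the development of reference priors. In *Bayesian Statistics 4*. Oxford University Press.

BERNARDO, J. M. & SMITH, A. F. M. (1994). *Bayesian Theory*. Chichester: Wiley.

BOAS, R. P. (1954). *Entire Functions*. New York: Academic Press.

CONSONNI, G. & LEUCARI, V. (2005). Reference priors for discrete graphical models. Quaderni di Dipartimento 181, EPMQ, University of Pavia.

CONSONNI, G. & MASSAM, H. (2012). Parametrizations and reference priors for multinomial decomposable graphical models. *J. Mult. Anal.* **105**, 380–96.

DANIELS, H. E. (1980). Exact saddlepoint approximations. *Biometrika* **67**, 59–63.

FRYDENBERG, M. (1990). Marginalization and collapsibility in graphical interaction models. *Ann. Statist.* **18**, 790–805.

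GODAMBE, V. P. (1976). Conditional likelihood and unconditional optimum estimating equations. *Biometrika* **63**, 277–84.

KIEFER, J. & WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887–906.

LANCASTER, T. (2002). Orthogonal parameters and panel data. *Rev. Econ. Studies* **69**, 647–66.

LAURITZEN, S. L. (1996). *Graphical Models*. Oxford University Press.

MORRIS, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* **10**, 65–80.

NEUHAUS, J. M., HAUCK, W. W. & KALBFLEISCH, J. D. (1992). The effects of mixture distribution misspecification when fitting mixed-effects logistic models. *Biometrika* **79**, 755–62.

NEUHAUS, J. M., KALBFLEISCH, J. D. & HAUCK, W. W. (1994). Conditions for consistent estimation in mixed-effects models for binary matched-pairs data. *Can. J. Statist.* **22**, 139–48.

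NEYMAN, J. & SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

RICE, K. M. (2004). Equivalence between conditional and mixture approaches to the Rasch model and matched case-control studies, with applications. *J. Am. Statist. Assoc.* **99**, 510–22.

RICE, K. M. (2008). Equivalence between conditional and random-effects likelihoods for pair-matched case-control studies. *J. Am. Statist. Assoc.* **103**, 385–96.

SEVERINI, T. A. (1999). On the relationship between Bayesian and non-Bayesian elimination of nuisance parameters. *Statist. Sinica* **9**, 713–24.

YAN, Z., ZHANG, Z., CHEN, M., LI, J. & FERNÁNDEZ-VAL, I. (2026). Robust priors in nonlinear panel models with individual and time effects. arXiv:2604.03663.
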